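# The Complexity of Exact Certification via Sums of Nonnegative Circuits and Sums of AM/GM Exponentials

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the complexity of deciding exactly whether a polynomial is a sum of nonnegative circuits (SONC), and whether a signomial is a sum of AM/GM exponentials (SAGE). Both problems are polynomial-time equivalent to PosSLP, the problem of deciding the sign of an integer given by an arithmetic circuit. They are PosSLP-hard already for densely encoded polynomials in three variables, whose nonnegativity is decidable in polynomial time.

The upper bound comes from an algorithm computing exact rational SAGE decompositions. Its number of arithmetic operations is polynomial in the size of the support and in $\log\log(1/\varepsilon)$, where $\varepsilon$ is the relative distance to the boundary of the cone. We also construct trivariate polynomials of degree $d$ in the interior of the SONC cone, all of whose rational SONC decompositions have bit size $2^{\Omega(d^{1/3})}$.

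## 1. Introduction

This paper concerns the cost of *exact* nonnegativity certificates. Deciding nonnegativity of a polynomial is co-NP-hard in general, although it takes polynomial time for dense polynomials in a fixed number of variables [2]. In practice, nonnegativity is replaced by membership in a tractable cone. The classical choice is the cone of *sums of squares* (SOS). Two alternatives, suited to sparse inputs, are the *SONC* cone of Iliman and de Wolff [11] and the *SAGE* cone of Chandrasekaran and Shah [5]. These two certify the same polynomials [15, 24].

Numerical solvers treat these cones only approximately. Peyrl and Parrilo [18] recover exact SOS certificates by rounding and projection. Magron, Seidler and de Wolff [13] carry this approach over to SONC and SAGE. For an interior point of the SAGE cone with $t$ terms and coefficients of bit size $\tau$, their algorithm uses $O((\tau_{\rm SAGE}+\tau+t\log t)\,t^7\log t)$ arithmetic operations. Here $\tau_{\rm SAGE}$ is the bit size of the distance to the boundary. The later bounds of Magron and Wang [14] for SONC, and of Davis and Papp [7] for weighted SOS, involve the same kind of parameter.

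Such bounds do not cover boundary points, and they are not expressed in terms of the input size. Accordingly, [13] closes by asking for an analysis of $\tau_{\rm SAGE}$ and of the boolean running time.

For semidefinite programming, some obstructions are known. Exact feasibility is at least as hard as comparing integers given by arithmetic circuits [20], and SOS proofs from constraints can require exponentially many bits [16]. These constructions rely on the freedom to choose constraints. A SONC membership problem offers no such freedom, since its only data are the terms of one polynomial.

**Contributions.** Our main result, Theorem 4.8, states that SONC membership and SAGE membership are polynomial-time equivalent to PosSLP.

In Section 3 we prove hardness, both for dense polynomials in three variables and for forms of fixed degree (Theorem 3.4). Hence, unless PosSLP is in P, *recognizing trivariate SONC polynomials is harder than recognizing trivariate nonnegative polynomials*. The same construction shows unconditionally that $\tau_{\rm SAGE}$, and the bit size of every rational certificate, can be exponential (Theorem 3.5).

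In Section 4 we give an algorithm, `exactsage`, whose arithmetic complexity is polynomial in the size of the support and in $\log(\tau+\tau_{\rm SAGE})$ (Theorem 4.7). This improves the dependence on the distance exponentially. It yields a decision procedure with polynomially many arithmetic operations for all inputs, boundary points included.

We borrow several ideas. The simulation of arithmetic circuits by small quantities is in the spirit of [8, 20]. The passage to three variables adapts Viro's patchworking [23]; regular subdivisions were connected to the boundary of the SONC cone in [9]. The algorithm follows Tardos' use of proximity [21]. It takes relabelled flows and fitting pairs from the generalized flow algorithms of Végh [22] and Olver and Végh [17], and it calls the quadratic programming algorithm of Cui, Li and Miao [6].

## 2. Preliminaries

We write $\|\cdot\|$ for the maximum norm and $\mathbf 1$ for the all-ones vector. Products, exponentials and inequalities of vectors are taken entrywise.

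### 2.1. SAGE and SONC Polynomials

Let $A=(\alpha_1,\dots,\alpha_t)$ consist of $t\ge2$ distinct points of $\mathbb N^n$, and let $\langle A\rangle$ be its binary encoding length. We identify the *signomial* $\sum_i b_i\exp\langle\alpha_i,x\rangle$ with $b\in\mathbb R^t$. It is *AGE* if it is nonnegative and has at most one negative coefficient. Sums of AGE signomials form the closed convex cone $C_{\rm SAGE}$.

By [5], $b\in C_{\rm SAGE}$ if and only if $b$ has a *SAGE decomposition*. This consists of vectors $c^{(j)},\nu^{(j)}$, nonnegative outside position $j$, such that $\sum_j c^{(j)}=b$ and, for all $j$,

$$\sum_{i\ne j}\nu^{(j)}_i(\alpha_i-\alpha_j)=0,\qquad \sum_{i\neq j}\nu_i^{(j)}\log\frac{\nu_i^{(j)}}{e\,c_i^{(j)}}\le c_j^{(j)}.\tag{2.1}$$

We call a polynomial $F$ *SAGE* if $F(e^{x_1},\dots,e^{x_n})$ is SAGE. A monomial times the square of a binomial is SAGE. Substituting positive multiples of monomials for the variables preserves the property.

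A polynomial is *SONC* if it is a sum of monomial squares and nonnegative circuit polynomials [11]. By [15, 24], this holds if and only if it becomes SAGE when $b_i$ is replaced by $-|b_i|$ for all $\alpha_i\notin(2\mathbb N)^n$. In particular, $F$ is SAGE if and only if $F(x_1^2,\dots,x_n^2)$ is SONC.

### 2.2. Convex Vectors and Flows

An *arc* is a pair $a=(j,i)$ of distinct indices, and $j$ is its *tail*. For $y\in\mathbb R^t$, put $\nabla_a y=y_i-y_j$. We call $y$ *convex* if there are $z_j\in\mathbb R^n$ such that all *slacks*

$$\sigma_{ji}=y_i-y_j-\langle z_j,\alpha_i-\alpha_j\rangle$$

are nonnegative. Equivalently, $y$ is the restriction to $A$ of a convex function on $\mathbb R^n$. Convex vectors are closed under entrywise maxima and under adding constants. The description of the dual SAGE cone in [15, Section 2] reads

$$b\in C_{\rm SAGE}\iff \langle b,e^y\rangle\ge0\ \text{ for all convex } y.\tag{2.2}$$

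In particular, being SAGE does not depend on the ambient support.

A vector $\nu$ indexed by arcs is *balanced* if $\sum_i\nu_{ji}(\alpha_i-\alpha_j)=0$ for every $j$. A *flow* is a nonnegative balanced vector. We put

$$(\operatorname{div}\nu)_i=\sum_j(\nu_{ji}-\nu_{ij}),\qquad (e^\ell\nu)_{ji}=e^{\ell_j}\nu_{ji}\quad(\ell\in\mathbb R^t).$$

If $\nu$ is a flow, then so is $e^\ell\nu$. For balanced $\nu$ one has $\langle\operatorname{div}\nu,y\rangle=\langle\nu,\nabla y\rangle=\langle\nu,\sigma\rangle$. By Farkas' lemma, the convex vectors and the divergences of flows form mutually dual polyhedral cones.

A flow $\nu$ *fits* a convex vector $y$ if $\langle\nu,\nabla y\rangle=0$, that is, if $\nu_a\sigma_a=0$ for all $a$. We then call $(y,\nu)$ a *fitting pair*, with *residual*

$$r=be^y-\operatorname{div}\nu .$$

Note that $\sum_i r_i=\langle b,e^y\rangle$. Let $\psi(x)=e^x-1-x\geq 0$.

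**Lemma 2.1.** *Let $(y,\nu)$ be a fitting pair, and let $y+\ell$ be convex with slacks $\sigma'$. Then*

$$\langle b,e^{y+\ell}\rangle-\langle r,e^\ell\rangle=\langle\operatorname{div}\nu,e^\ell\rangle=\sum_a(e^\ell\nu)_a\big(\psi(\nabla_a\ell)+\sigma'_a\big)\ \ge 0.$$

*Proof.* The middle term equals $\sum_a(e^\ell\nu)_a(\psi(\nabla_a\ell)+\nabla_a\ell)$. For each tail $j$, balance and fitting give $\sum_i\nu_{ji}\nabla_{ji}\ell=\sum_i\nu_{ji}\sigma'_{ji}$. ∎

Let $s(b)=\max\{s: b-s\mathbf 1\in C_{\rm SAGE}\}$. The cone contains the nonnegative orthant. So, for interior points, $s(b)$ is the distance to the boundary in the maximum norm, and we set $\tau_{\rm SAGE}=\max\{1,\log_2(1/s(b))\}$.

Let $\mathcal B_j$ be the polytope of probability vectors $\lambda$ with $\sum_i\lambda_i\alpha_i=\alpha_j$. The set

$$\mathcal K=\Big\{w\ge0:\ w_j\le\prod_i w_i^{\lambda_i}\text{ for all } j\text{ and all vertices }\lambda\text{ of }\mathcal B_j\Big\}$$

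is a closed convex cone containing $\mathbf 1$. Its positive points are the vectors $e^y$ with $y$ convex. Hence $\mathcal K$ is the dual of $C_{\rm SAGE}$.

**Lemma 2.2.** *If $(A,b)$ is rational of encoding length $I$, then $s(b)=0$ or $|s(b)|\ge2^{-2^{\operatorname{poly}(I)}}$.*

*Proof.* By duality, $s(b)$ is the minimum of $\langle b,w\rangle$ on the compact convex set $\mathcal K\cap\{\sum_i w_i=1\}$. By Cramer's rule, this set is defined by $O(t2^t)$ integer polynomials of degree $2^{\operatorname{poly}(I)}$ in $t$ variables.

By [12, Theorem 1], a nonzero minimum of this kind has absolute value at least $(2^{4-t/2}Hd^t)^{-t2^td^t}$. Here $d$ is an even bound on the degrees, and $H$ bounds both the integer coefficients and twice the total number of variables and constraints. ∎

### 2.3. Model of Computation

An *arithmetic operation* is an exact addition, subtraction, multiplication, division or comparison of rationals. *PosSLP* asks whether a circuit with gates $+,-,\times$ and input $1$ computes a positive integer. We use three known facts.

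- **(F1)** A decision problem on binary inputs that is solvable with polynomially many arithmetic operations lies in $\mathrm P^{\rm PosSLP}$ [1].
- **(F2)** Linear programs [21] and separable convex quadratic programs [6, Theorem 1.1] can be solved exactly with a number of arithmetic operations polynomial in the encoding length of the integer constraint matrix. This number does not depend on the right-hand side or on the objective.
- **(F3)** For $|x|\le M$ and $e^{-M}\le x'\le e^M$, one can approximate $e^x$ and $\log x'$ within $e^{-M}$ with $\operatorname{poly}(\log M)$ arithmetic operations. This uses the arithmetic-geometric mean iteration and Newton's method [3, 4].

## 3. Lower Bounds for SONC/SAGE

We first construct quartic SAGE forms whose zeros carry out a computation. Then we map them to three variables. All constants in this section are absolute.

### 3.1. A Family of Quartic Forms

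**Lemma 3.1.** *Let $R=(u^2-v^2)^2+(u'^2-v'^2)^2+(uv-u'v')^2$. There is $\gamma_0>0$ with the following property. If a quartic form $Q(u,v,u',v')$ vanishes together with its gradient at $\mathbf 1$, and its coefficients have absolute value at most $\gamma_0$, then $R+Q$ is SAGE.*

*Proof.* Take as support all quartic monomials in four variables. It suffices to show $\langle R+Q,y\rangle\ge0$ for all convex $y$. Indeed, then $R+Q=\operatorname{div}\nu$ for a flow $\nu$, and Lemma 2.1 for the pair $(0,\nu)$ verifies (2.2).

Both $R$ and $Q$ annihilate affine functions. So we may assume that $y$ vanishes at the four vertices of the simplex, and hence $y\le0$.

Each of the three squares in $R$ pairs nonnegatively with $y$. Suppose that all three pairings vanish. The first two force $y=0$ at $u^2v^2$ and at $u'^2v'^2$. The third then forces $y=0$ at the barycenter $uvu'v'$, so $y=0$ by convexity. By compactness, $\langle R,y\rangle\ge c\|y\|$ for some $c>0$, and the claim follows. ∎

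Consider $m\ge2$ pairs of variables $(u_i,v_i)$, and call the monomials $u_i^2$, $u_iv_i$, $v_i^2$ *nodes*. Let $\eta=1/(Cm^2)$ for a sufficiently large integer $C$. Let $\xi_1,\dots,\xi_m$ be linear combinations of nodes, each with coefficient vector of $\ell_1$-norm at most $\eta$. For $k\in\{2,3\}$, define

$$F_k=\sum_{i<l}(u_iv_i-u_lv_l)^2+\sum_i(u_i^2-v_i^2-\xi_i)^2+\eta\,v_m^{4-k}(u_m-v_m)^k.\tag{3.1}$$

Every monomial of $F_k$ involves at most two pairs. Assume that $p$ is a positive point at which

$$u_iv_i=1,\qquad u_i^2-v_i^2=\xi_i\in[-\eta,\eta]\qquad(1\le i\le m).\tag{3.2}$$

Let $\Delta$ be the value of $u_m/v_m-1$ at $p$. It has the sign of $\xi_m(p)$, and $F_k(p)=\eta\, v_m(p)^4\Delta^k$.

**Lemma 3.2.** *If $\Delta>0$, then $F_k$ lies in the interior of the SAGE cone of quartic forms.*

*Proof.* With $z=u_m/v_m$ and $z_0=1+\Delta$, one has

$$(z-1)^k=\tfrac12\Delta^k+\tfrac12\Delta^{k-2}\big(\Delta+k(z-z_0)\big)^2+(z-z_0)^2P(z),$$

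where $P$ has degree at most one and bounded coefficients. Hence the last term of (3.1) is the sum of three parts: a positive multiple of $v_m^4$, a binomial square, and a binary quartic with coefficients $O(\eta)$ that is singular at $p$.

All coordinates of $p$ are $1+O(\eta)$. Rescale the variables so that $p$ becomes $\mathbf 1$. This leaves the first sum in (3.1) unchanged. It turns $u_i^2-v_i^2-\xi_i$ into $u_i^2-v_i^2+\rho_i$, where $\rho_i$ is a combination of nodes whose coefficients have sum zero and $\ell_1$-norm $O(\eta)$.

As a quadratic form in the nodes, $2(u_i^2-v_i^2)\rho_i+\rho_i^2$ has zero row sums. It is therefore a combination of squared differences of nodes, with coefficients $O(\eta)$. Each such square involves at most two pairs. Altogether,

$$F_k=F_0+c\,v_m^4+(\text{a binomial square})+\sum_{i<l}Q_{il},$$

$$F_0=\sum_{i<l}(u_iv_i-u_lv_l)^2+\sum_i(u_i^2-v_i^2)^2 .$$

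Here $c>0$, and $Q_{il}$ is a quartic form in the pairs $i,l$ that is singular at $\mathbf 1$ and has coefficients $O(m\eta)$.

Let $R_{il}$ be the form of Lemma 3.1 in these pairs. Then $\frac12F_0-\frac1{2m}\sum_{i<l} R_{il}$ is a sum of binomial squares. For large $C$, each $\frac1{2m}R_{il}+Q_{il}$ is SAGE by Lemma 3.1. So it remains to show that $\frac12F_0+cv_m^4$ is an interior point.

Let $w\in\mathcal K$ annihilate this form, and hence each of its squares. Then $w$ vanishes at $v_m^4$. By the inequalities defining $\mathcal K$, it vanishes at every monomial divisible by $v_m$. The square $(u_lv_l-u_mv_m)^2$ now shows that $w$ vanishes at $u_l^2v_l^2$. Next, the squares $(u_l^2-v_l^2)^2$ show that $w$ vanishes at all pure powers. Thus $w=0$. ∎

### 3.2. Reduction to Three Variables

Write $s_{2i-1}=u_i$, $s_{2i}=v_i$ and $\gamma(j)=(j,j^2,j^3)$. Let $f_k\in\mathbb Q[x_1,x_2,x_3]$ be obtained from $F_k$ by the substitution

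$$s_j\mapsto 64^{-j^4}x^{\gamma(j)}.$$

Its degree is $O(m^3)$. If $F_k$ is an interior point of the SAGE cone, then so is $f_k$ with respect to its support, since every small perturbation of $f_k$ lifts to one of $F_k$.

The point $p$ does not in general lie in the image of the substitution. However, it survives as a dual vector.

**Lemma 3.3.** *There is a convex function $y:\mathbb R^3\to\mathbb R$ such that the linear functional $\mathcal L(x^\alpha)=e^{y(\alpha)}$ satisfies $\mathcal L(f_k)=F_k(p)$. Moreover, $y$ is positive on the support of $f_k$ and affine on the segment $[4\gamma(1),4\gamma(2)]$.*

*Proof.* Put $\omega_j=j^4\log64+\log p_j$, and note that $|\log p_j|\le\log2$.

For two pairs $i\ne l$, let $\pi$ be the monic quartic with roots $2i-1,2i,2l-1,2l$. At every other integer $j$ we have $\pi(j)\ge1$. Let $J$ be the polynomial of degree at most three that interpolates $\log p_j$ at the four roots. Lagrange's formula gives $|J(j)|\le4\pi(j)\log2$ at the other integers. Therefore

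$$P(j)=(j^4-\pi(j))\log64+J(j)=P_0+P_1j+P_2j^2+P_3j^3$$

satisfies $P(j)\le\omega_j$ for $1\le j\le2m$, with equality at the four roots.

Define $y_{il}(\alpha)=4P_0+P_1\alpha_1+P_2\alpha_2+P_3\alpha_3$. For a quartic monomial $s^\beta$ we get

$$y_{il}\Big(\sum_j\beta_j\gamma(j)\Big)\le\sum_j\beta_j\omega_j,$$

with equality if $s^\beta$ involves only the pairs $i,l$. Let $y=\max_{i\ne l} y_{il}$. Then $\mathcal L$ sends the image of each monomial $s^\beta$ of $F_k$ to $p^\beta$, and $y$ is positive at its exponent.

Finally, $y\geq y_{12}$ with equality at both ends of the segment. By convexity, equality holds on the whole segment. ∎

### 3.3. Hardness and Bit Size

**Theorem 3.4.** *PosSLP reduces in polynomial time, by a many-one reduction, to each of the following problems:*

1. *SAGE membership, and SONC membership, for densely encoded integer polynomials in three variables;*
2. *SAGE membership for quartic forms, and SONC membership for forms of degree eight, with integer coefficients written in unary.*

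*The positive instances produced lie in the interior of the cone for their support.*

*Proof.* We may assume that the circuit has nonzero output, by replacing the output $g$ by $2g-1$. Let $g_0=1,g_1,\dots,g_d$ be its gate values, with output $g_d$.

*Step 1: a normal form.* We construct square integer matrices $M_1,\dots,M_{d+1}$ of order $2d+2$, with rows of $\ell_1$-norm at most $6$. They define vectors $X^0=\mathbf 1$ and $X^j=(M_jX^{j-1})^2$, where the square is entrywise. We maintain the following property: for some integer $\mu_j\ge1$, each of $\mu_jg_0,\dots,\mu_jg_j$ is the value at $X^j$ of an integer linear form of $\ell_1$-norm at most $2$.

Each of $g_0,\dots,g_{j+1}$ is a product $GG'$, where $G'$ is one of $g_0,\dots,g_j$ and $G$ is a signed sum of at most two of them. So the identity $4GG'=(G+G')^2-(G-G')^2$ gives the induction step, with $\mu_{j+1}=4\mu_j^2$. Unused rows are zero.

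We let the last row of $M_{d+1}$ be the linear form for $\mu_dg_d$.

*Step 2: simulation.* Arrange the pairs in layers of size $2d+2$. In layer $0$, put $\xi_i=\eta u_iv_i$. Attach the identity matrix to each of the next $d+3$ layers, and $M_1,\dots,M_{d+1}$ to the remaining ones. In a layer with matrix $M$, put

$$\xi_i=\frac{\eta}{24}\sum_l M_{il}(u_l-v_l)^2,$$

where $l$ runs over the preceding layer. The equations in (3.2) determine $p$ layer by layer. At $p$,

$$(u_i-v_i)^2=\sqrt{4+\xi_i^2}-2=\tfrac14\xi_i^2(1-\epsilon_i),\qquad 0\le\epsilon_i\le\xi_i^2 .$$

By induction, $|\xi_i(p)|\le\eta^{2^j}$ in layer $j$.

In layer $d+3$, all the values $(u_i-v_i)^2$ are equal and positive. In layer $d+3+j$ they therefore form a positive multiple of a vector $\tilde X^j$, where $\tilde X^0=\mathbf 1$ and

$$\tilde X^j=(M_j\tilde X^{j-1})^2(\mathbf 1-\epsilon^j),\qquad 0\le\epsilon^j\le\bar\epsilon:=4^{-2^{d+3}}.$$

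Both $X^j$ and $\tilde X^j$ are bounded by $B_j=72^{2^j-1}$. Since $B_j=72B_{j-1}^2$, we get

$$\|\tilde X^j-X^j\|/B_j\le\|\tilde X^{j-1}-X^{j-1}\|/B_{j-1}+\bar\epsilon .$$

Hence $\|\tilde X^d-X^d\|\le d\bar\epsilon B_d<1/2$. It follows that $\xi_m(p)$ has the sign of $g_d$.

*Step 3: conclusion.* If $g_d>0$, then $F_3$ and $f_3$ are interior points by Lemma 3.2. If $g_d<0$, then $F_3(p)<0$. So $F_3$ is not SAGE, and neither is $f_3$, by Lemma 3.3 and (2.2).

After clearing denominators, the coefficients of $F_3$ are bounded by $m^{O(1)}$, and those of $f_3$ have bit size $O(m^4)$. Squaring the variables gives the statements on SONC. ∎

**Theorem 3.5.** *For every large $m$ there is $f\in\mathbb Z[x_1,x_2,x_3]$, of degree $O(m^3)$ and with $O(m^2)$ coefficients of bit size $O(m^4)$, such that:*

1. *$f$ lies in the interior of the SAGE cone, and $\tau_{\rm SAGE}\ge2^m$;*
2. *every rational SAGE decomposition of $f$, and every rational SONC decomposition of $f(x_1^2,x_2^2,x_3^2)$, contains a coefficient of bit size $\Omega(2^m)$.*

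*Proof.* Take $\xi_1=\eta u_1v_1$ and $\xi_{i+1}=\frac\eta{24}(u_i-v_i)^2$. As above, $0<\Delta\le\xi_m(p)\le2^{-2^m}$. Let $f$ be $f_2$ multiplied by a common denominator of size $2^{O(m^4)}$.

By Lemma 3.2, $f$ is an interior point. By Lemma 3.3, $\mathcal L(f)\le2^{-2^m}$ for large $m$. Since $y$ is positive on the support, (2.2) gives $s(f)\le\mathcal L(f)$. This proves (1).

Either kind of decomposition in (2) writes $f$ as a sum of AGE functions with exponents in $\frac12\mathbb N^3$ and rational coefficients, say of bit size at most $\beta$. The vertex coefficients of nonnegative signomials are positive and cannot cancel. So all summands are supported in the Newton polytope of $f$. On each summand, $\mathcal L$ takes a value in $[0,2^{-2^m}]$.

The segment $[4\gamma(1),4\gamma(2)]$ is an edge of this polytope, because $(j-1)(j-2)>0$ for $j\geq3$. The coefficient of $u_1^3v_1$ in $F_2$ is negative. Hence some summand has its negative term on this edge.

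The restriction of that summand to the edge is nonnegative. In the variables $u_1,v_1$ it reads $v_1^4\,g(\sqrt{u_1/v_1})$. Here $g\in\mathbb Q[X]$ has degree at most $8$, bit size $O(\beta)$, and exactly one negative coefficient.

At $p$, the number $\zeta=\sqrt{u_1/v_1}$ is a root of $X^4-\eta X^2-1$. This polynomial is irreducible, since $\zeta^2$ is a real quadratic irrational with a negative conjugate. The terms of the summand off the edge are positive, so $0\le g(\zeta)\le2\cdot2^{-2^m}$. As $g\ge0$ on $\mathbb R_{>0}$, it follows that $|g'(\zeta)|\le2^{O(\beta)-2^{m-1}}$.

Taking norms in the quartic field $\mathbb Q(\zeta)$ shows that each of $g(\zeta)$ and $g'(\zeta)$ is zero or has absolute value at least $2^{-O(\beta+\log m)}$. If both were zero, then $g$ would be a positive multiple of

$$(X^4-\eta X^2-1)^2=X^8-2\eta X^6-(2-\eta^2)X^4+2\eta X^2+1,$$

which has two negative coefficients. Hence $\beta=\Omega(2^m)$. ∎

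By (3.1), the same polynomials have weighted SOS decompositions of polynomial bit size.

## 4. Deciding Membership in the SAGE Cone

By Lemma 2.1 and (2.2), a fitting pair with nonnegative residual certifies that $b\in C_{\rm SAGE}$. We search for such a pair. Until Section 4.4, we assume that an integer $k\geq 1$ is given with

$$\|b\|\le2^{2^k},\qquad s(b)\ge2^{-2^k}.\tag{4.1}$$

By (2.2), every convex $y$ then satisfies

$$\|e^y\|\le2^{2^k}\langle b,e^y\rangle.\tag{4.2}$$

Put $N=t^2(k+2)$. Let $K$ be an integer that bounds $N$, $nt$, all $\|\alpha_i\|_2^2$, and the subdeterminants of the linear systems used below. These systems have polynomial dimensions, and their entries are $0$, $\pm1$ or differences of entries of $A$. So we can take $\log K$ polynomial in $\langle A\rangle$ and $k$.

We write $X\lesssim Y$ if $X\le K^{O(1)}Y$ with an absolute exponent. Let $\Lambda=K^c$ for a sufficiently large absolute constant $c$, and let $K$ be large in terms of $c$. The hidden exponents never depend on $c$.

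### 4.1. Proximity and Newton Steps

The classes of a partition $\Pi$ of $\{1,\dots,t\}$ are called *clusters*. An arc is *internal* if both its ends lie in one cluster, and *crossing* otherwise. The *strength* $\kappa_S$ of a cluster $S$ is the largest number such that the internal arcs with $\nu_a\ge\kappa_S$ connect $S$, ignoring directions. Singletons have infinite strength.

Let $w$ lie in the kernel of an integer matrix with subdeterminants at most $K$, and let $I$ be a set of coordinates. Then $w=w'+w''$ within this kernel, where

$$\text{each }w'_i\text{ lies between }0\text{ and }w_i,\qquad w''_I=0,\qquad\|w'\|\le K\|w_I\|_1.\tag{4.3}$$

To see this, decompose $w$ sign-consistently into kernel vectors of minimal support [19]. Let $w'$ be the sum of those whose support meets $I$. By Cramer's rule, the nonzero entries of each such vector differ in absolute value by a factor of at most $K$. The decomposition takes polynomially many arithmetic operations, by repeated Gaussian elimination.

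**Lemma 4.1.** *Let $\Pi$ be a partition.*

1. *From a flow $\nu$ one can compute a flow $\mathtt{truncate}(\nu,\Pi)\le\nu$ that vanishes on crossing arcs and differs from $\nu$ by $\lesssim\max_{a\text{ crossing}}\nu_a$.*
2. *If $y$ and $y+\ell$ are convex, one can compute a splitting $\ell=\ell'+h$ with the following properties. The vector $h$ is constant on clusters, both $y+\ell'$ and $y+h$ are convex, $|\nabla\ell'|\le|\nabla\ell|$, and $\|\ell'\|\lesssim\max_{a\text{ internal}}|\nabla_a\ell|$.*

*Proof.* For (1), apply (4.3) in the space of balanced vectors and keep $w''$.

For (2), let $(z,\sigma)$ and $(z',\sigma')$ witness the convexity of $y$ and $y+\ell$. Apply (4.3) to $(\ell,z'-z,\nabla\ell,\sigma'-\sigma)$, with $I$ the internal coordinates of $\nabla\ell$. The resulting slacks lie between $\sigma$ and $\sigma'$, so they are nonnegative. ∎

**Lemma 4.2.** *Let $\nu$ fit $y$, and let $\nu'$ fit $y+\ell$. Let $g$ satisfy $g_a\nabla_a\ell\ge0$ for all $a$, and put $q=\operatorname{div}(\nu'-\nu-g)$. Then one can compute a flow $\nu^\circ$ fitting $y+\ell$ and a vector $g^\circ$ such that*

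$$\operatorname{div}(\nu^\circ-\nu-g^\circ)=q,\qquad\|\nu^\circ-\nu\|+\|g^\circ\|\lesssim\|q\|,$$

*and $g^\circ_a=g_a$ whenever $\nabla_a\ell\ne0$ or $g_a=0$.*

*Proof.* Apply (4.3) to $(\nu'-\nu,g,q)$, with $I$ the coordinates of $q$. We obtain $w'=(\nu^\circ-\nu,g^\circ,q)$ and $w''=(\varphi,g'',0)$, where $\varphi$ is balanced. The vector $\nu^\circ=\nu'-\varphi$ lies between $\nu$ and $\nu'$, so it is a flow. With $\sigma,\sigma'$ the slacks of $y$ and $y+\ell$,

$$0=\langle\operatorname{div}(\varphi-g''),\ell\rangle=\sum_a\varphi_a(\sigma'_a-\sigma_a)-\sum_a g''_a\nabla_a\ell .$$

If $\varphi_a>0$, then $\nu'_a>0$ and so $\sigma'_a=0$. If $\varphi_a<0$, then $\nu_a>0$ and so $\sigma_a=0$. Thus every term on the right is nonpositive, and hence zero.

This gives $g''_a=0$ whenever $\nabla_a\ell\ne0$. It also gives $\sigma'_a=0$ whenever $\varphi_a<0$, so $\nu^\circ$ fits $y+\ell$. ∎

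Let $\bar r$ be obtained from $r$ by averaging over each cluster. The next procedure moves the residual towards $\bar r$.

**Lemma 4.3.** *Let $(y,\nu)$ be a fitting pair. Put $q=r-\bar r$ and $\kappa=\min_S\kappa_S$, and assume $\|q\|\lesssim\kappa/\Lambda$. With polynomially many operations one can compute a vector $\delta$ and a flow $\nu'$ fitting $y+\delta$, with the following properties.*

1. *One has $\|\nu'-\nu\|+\|\nu\nabla\delta\|\lesssim\|q\|$ and $\|\delta\|\lesssim\|q\|/\kappa$. Inside a cluster $S$, one has $|\nabla_a\delta|\lesssim\|q\|/\kappa_S$.*
2. *The pair $\mathtt{newton}(y,\nu,\Pi):=(y+\delta,e^\delta\nu')$ has residual $e^\delta\bar r+E$, where*
$$|E_i|\lesssim\sum_{a\text{ incident to } i}\big(|\nu'_a-\nu_a|+\nu_a|\nabla_a\delta|\big)|\nabla_a\delta| .$$
3. *Suppose that $\nu$ vanishes on crossing arcs. Then $\operatorname{div}\nu'$ sums to zero on each cluster. If moreover $h$ is constant on clusters and $y+\delta+h$ is convex, then $h$ is constant on each connected component of the support of $\nu'$, and $\nu'$ fits $y+\delta+h$.*

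*Proof.* Using (F2), solve

$$\min\Big\{\langle q+\operatorname{div}\nu,\delta\rangle+\tfrac12\sum_a\nu_a(\nabla_a\delta)^2:\ y+\delta\text{ convex}\Big\}.$$

This program is separable once the $\nabla_a\delta$ are introduced as variables. It is bounded below, because $\langle\operatorname{div}\nu,\delta\rangle\ge0$ on the feasible set and $q$ sums to zero on each cluster.

Put $g=\nu\nabla\delta$. Optimality means that $q+\operatorname{div}(\nu+g)=\operatorname{div}\nu'$ for some flow $\nu'$ fitting $y+\delta$. Lemma 4.2 gives $\|g\|\lesssim\|q\|$, and hence the bound on $\nabla\delta$ inside clusters.

Split $\delta=\delta'+h$ by Lemma 4.1(2). Since $\langle q,h\rangle=0$ and $\langle\operatorname{div}\nu,h\rangle\ge0$, the vector $\delta'$ is also optimal. We replace $\delta$ by $\delta'$, compute $\nu'$ by linear programming, and replace $\nu'$ by the flow $\nu^\circ$ of Lemma 4.2. This proves (1).

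For (2), we have $E=e^\delta\operatorname{div}(\nu'-g)-\operatorname{div}(e^\delta\nu')$. Explicitly,

$$e^{-\delta_i}E_i=\sum_{a=(j,i)}\Big((\nu'_a-\nu_a)(1-e^{-\nabla_a\delta})-\nu_a\psi(-\nabla_a\delta)\Big)+\sum_{a=(i,j)}\nu_a\nabla_a\delta .$$

The first sum obeys the claimed bound. Over the arcs with tail $i$, fitting gives $\sum\nu_a\nabla_a\delta\ge0\ge\sum\nu'_a\nabla_a\delta$. So the second sum lies between $0$ and $\sum(\nu_a-\nu'_a)\nabla_a\delta$.

For (3), each of $q$, $\operatorname{div}\nu$ and $\operatorname{div}g$ sums to zero on clusters, and therefore so does $\operatorname{div}\nu'$. Hence $\langle\operatorname{div}\nu',e^h\rangle=0$. By Lemma 2.1, both $\nabla h$ and the slacks of $y+\delta+h$ vanish on the support of $\nu'$. ∎

The last subroutine either raises a coordinate of $y$ or finds a certificate.

**Lemma 4.4.** *Let $(y,\nu)$ be a fitting pair with $\|r\|\lesssim1$, and let $B=\langle b,e^y\rangle$. With polynomially many operations one can compute a fitting pair $\mathtt{lift}(y,\nu)=(y+\ell,\nu^+)$, with residual $r^+$, such that:*

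1. *$\ell=h+\delta$ with $0\le h\le\mathbf 1$ and $\|\delta\|\lesssim1/\Lambda$, and $\|e^{-\ell}\nu^+-\nu\|\lesssim1$;*
2. *$\langle b,e^{y+\ell}\rangle\le B+t+1$ and $\|r^+\|\le2B+4t$;*
3. *$\max_i h_i=1$ or $r^+\ge\frac1{3t}\mathbf 1$.*

We prove this lemma in Appendix A.

### 4.2. Algorithm `exactsage`

Put $\Gamma=\Lambda^{t^2+1}$ and $L=\lceil(N+3)\log\Gamma\rceil$. Note that $L\le K^3$. For now we treat $\exp$ and $\log$ as exact; the proof of Theorem 4.7 removes this assumption. Throughout, $r$ denotes the current residual and $r_S$ its restriction to $S$.

**Algorithm 4.5** (`exactsage`).

**Require:** $A$, $b\in\mathbb Q^t$ and $k$ satisfying (4.1).

**Ensure:** A rational SAGE decomposition of $b$.

1. $y\gets-2^k\mathbf 1$, $\nu\gets0$.
2. Choose $\theta\in\{\Lambda,\Lambda^2,\dots,\Lambda^{t^2}\}$ such that no $\nu_a$ lies in $[\theta,\Lambda\theta)$.
3. $\Pi\gets$ the connected components of the graph of arcs with $\nu_a\ge\Lambda\theta$.
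4. $(y,\nu)\gets\mathtt{newton}(y,\mathtt{truncate}(\nu,\Pi),\Pi)$. ▷ *Newton step*
5. $h\gets$ the greatest vector, constant on clusters, such that $y+h$ is convex and $e^{h_S}\|r_S\|\le1$ for all $S\in\Pi$.
6. $(y,\nu)\gets(y+h,e^h\nu)$, then $y^\circ\gets y$. ▷ *scaling step*
7. $(y,\nu)\gets\mathtt{lift}(y,\nu)$. ▷ *lifting step*
8. **if** $r\ge\frac1{4t}\mathbf 1$ **then return** the decomposition (4.4).
9. **if** $\max_i(y_i-y_i^\circ)<L$ **then go to** 7, **else go to** 2.

The threshold in line 2 exists because there are fewer than $t^2$ arcs.

The vectors admissible in line 5 include all sufficiently negative constants, and they are closed under maxima. By Lemma 4.3(3), each of them gives a fitting pair $(y+h,e^h\nu)$ with residual $e^hr$. So they are bounded above by (4.2). Hence the greatest one exists, and it is found by the linear program that maximizes $\sum_S h_S$.

In line 8, choose a rational vector $w$ with $\|\log w-y\|\le\epsilon$, where $\epsilon$ is so small that $(bw-\operatorname{div}\nu)_j\ge2\epsilon\sum_i\nu_{ji}$ for all $j$. The algorithm checks this inequality and returns

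$$c_i^{(j)}=\frac{\nu_{ji}}{w_i},\qquad\nu_i^{(j)}=\frac{\nu_{ji}}{w_j}\quad(i\ne j),\qquad c_j^{(j)}=b_j-\sum_{i\ne j}c_j^{(i)}.\tag{4.4}$$

Since $\sum_i\nu_{ji}\nabla_{ji}y=0$, the entropy sum in (2.1) is at most $(2\epsilon-1)\sum_i\nu_{ji}/w_j\le c_j^{(j)}$. So every output is a valid decomposition, whether or not (4.1) holds.

### 4.3. Arithmetic Complexity

A *round* runs from one execution of line 2 to the next. The following lemma shows that each round essentially squares the flow on some arc, while no large flow loses much.

**Lemma 4.6.** *Each round calls $\mathtt{lift}$ at most $3tL$ times, and it ends with $\|r\|\lesssim1$. If a round transforms the flow $\nu^0$ into $\nu^3$ without returning, then:*

1. *$\nu^3_a\ge\nu^0_a/\Gamma$ for every arc with $\nu_a^0\ge\Gamma$;*
2. *$\nu_a^3\ge\Gamma^{N+1}\max\{1,\nu_a^0\}^2$ for some arc $a$.*

*Proof.* We use the superscripts $0,1,2,3$ for the states at the start of the round, after line 4, after line 6, and at the end. Strengths refer to $\nu^0$. Put $\ell=y^3-y^2$.

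*Step 1: the lifting steps.* Line 5 ensures $\|r^2\|\le1$, so $\langle b,e^{y^2}\rangle\le t$. Each call of $\mathtt{lift}$ that does not lead to a return raises $\sum_i y_i$ by at least $1/2$. Hence there are at most $3tL$ calls. By Lemma 4.4(2), the residuals remain $O(t^2L)\lesssim1$ throughout. Summing the estimates of Lemma 4.4(1) gives

$$-1\le\ell_i\le L+2,\qquad\max_i\ell_i\ge L,\qquad\|e^{-\ell}\nu^3-\nu^2\|\lesssim1.\tag{4.5}$$

*Step 2: large flows persist.* By induction $\|r^0\|\lesssim1$, and crossing arcs have $\nu^0_a<\theta$. So in line 4, truncation changes the flow by $\lesssim\theta$, and Lemma 4.3 applies with $\|q\|\lesssim\theta$. It yields $\|\delta\|\lesssim1/\Lambda$ and $\|r^1\|\lesssim\theta$.

Comparing $h$ with a constant vector gives $e^h\gtrsim1/\theta$. Therefore

$$\nu^2_a\gtrsim\nu_a^0/\theta\ge\Lambda\qquad\text{whenever }\nu^0_a\ge\Lambda\theta.\tag{4.6}$$

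Together with (4.5) and $\Gamma\ge\Lambda\theta$, this proves (1).

*Step 3: a constraint of line 5 has been exceeded.* Lemma 2.1, for the pair $(y^3,\nu^3)$ and the vector $y^2$, gives

$$\sum_a(e^{-\ell}\nu^3)_a\,\psi(-\nabla_a\ell)\lesssim1.$$

By (4.5) and (4.6), it follows that $|\nabla_a\ell|\lesssim\Lambda^{-1/2}$ on internal arcs. Lemma 4.1(2) provides $h'$, constant on clusters, such that $y^2+h'$ is convex and $\|h'-\ell\|\le1$.

The vector $h+h'-(L-2)\mathbf 1$ exceeds $h$ in some coordinate, so it is not admissible in line 5. Thus some cluster $S_0$ satisfies $e^{h'_{S_0}-L+2}\|r^2_{S_0}\|>1$. This implies $h'_{S_0}>L-2$ and $\|r^2_{S_0}\|>e^{-5}$.

Let $U$ be the component of the support of $\nu^2$ that contains $S_0$. It is a union of clusters. By Lemma 4.3(3), both $h$ and $h+h'$ are constant on $U$. Consequently

$$L-3\le\ell_i\le L+2\quad(i\in U),\qquad\|r^2_U\|>e^{-5}.\tag{4.7}$$

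*Step 4: the sources of this residual.* Let $\kappa_U$ be the least strength of a cluster in $U$. Let $\chi$ be the largest value of $\nu^1$ on a crossing arc in $U$, or zero if there is none. Put

$$\omega=e^{h_U}\Big(\frac{\theta^2}{\kappa_U}+\frac{\chi}{\Lambda}\Big),\qquad Z=1+\max_{a\text{ crossing}}\nu_a^3 .$$

We claim that

$$\|r^2_U\|\lesssim\omega+Ze^{-L}.\tag{4.8}$$

By Lemma 4.3(1) and (2), each cluster $S\subseteq U$ has a number $\rho_S$ such that $|r_i^2-e^{\delta_i}\rho_S|\lesssim\omega$ for $i\in S$. By Lemma 4.3(3), the sum of $\operatorname{div}\nu^1$ over $S$ has absolute value $\lesssim\chi/\Lambda$. Hence

$$\Big|\sum_{i\in S}b_ie^{y_i^2}-\rho_S\sum_{i\in S}e^{\delta_i}\Big|\lesssim\omega .$$

The pair $(y^3,\mathtt{truncate}(\nu^3,\Pi))$ has a residual $\hat r$ with $\|\hat r\|\lesssim Z$. Its flow has no crossing arcs, so Lemma 2.1 applies to each cluster separately. It gives

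$$\sum_{i\in S}b_ie^{y^2_i}\ge\sum_{i\in S}\hat r_ie^{-\ell_i}.$$

With (4.7), we conclude that $-r_i^2\lesssim\omega+Ze^{-L}$ for all $i\in U$.

Next, apply Lemma 2.1 to the restriction of $(y^2,\nu^2)$ to $U$:

$$\sum_{i\in U}r_i^2e^{\ell_i}\le\sum_{i\in U}b_ie^{y_i^3}=\sum_{i\in U}\hat r_i\lesssim Z .$$

Combining this with (4.7) and the lower bounds just obtained gives the matching upper bounds on $r_i^2$. This proves (4.8).

*Step 5: conclusion.* By (4.7) and (4.8), one of three cases occurs.

- If $e^{h_U}\gtrsim\kappa_U/\theta^2$, take an internal arc $a$ in $U$ with $\nu_a^0=\kappa_U$. Then $\nu_a^2\gtrsim\kappa_U^2/\theta^2$, and (4.5) gives $\nu_a^3\gtrsim e^L\kappa_U^2/\theta^2$.
- If $e^{h_U}\chi\gtrsim\Lambda$, then a crossing arc in $U$ has $\nu_a^2\gtrsim\Lambda$, and (4.5) gives $\nu_a^3\gtrsim e^L$.
- If $Z\gtrsim e^L$, then a crossing arc has $\nu^3_a\gtrsim e^L$.

Crossing arcs satisfy $\nu_a^0<\theta$. So in every case $\nu_a^3\gtrsim e^L\theta^{-2}\max\{1,\nu_a^0\}^2$. Since $e^L\ge\Gamma^{N+3}$ and $\Gamma\ge\Lambda\theta$, claim (2) follows. ∎

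**Theorem 4.7.** *Under assumption (4.1), `exactsage` returns a rational SAGE decomposition of $b$ within $\operatorname{poly}(\langle A\rangle,k)$ arithmetic operations. In particular, an interior point of the SAGE cone with coefficients of bit size $\tau$ can be certified within*

$$\operatorname{poly}\big(\langle A\rangle,\ \log(\tau+\tau_{\rm SAGE})\big)$$

*arithmetic operations.*

*Proof.* We first bound the number of rounds. For every flow, balance gives

$$\sum_a\nu_a\le\sum_{j,i}\nu_{ji}\|\alpha_i-\alpha_j\|_2^2=\sum_i(\operatorname{div}\nu)_i\|\alpha_i\|_2^2\lesssim\|be^y\|+\|r\|.\tag{4.9}$$

By (4.2) and Lemma 4.6, all flow values at the end of a round are therefore smaller than $\Gamma\,2^{2^{k+1}}$.

Suppose that $N$ rounds are completed without a return. Then some arc occurs at least $k+2$ times in Lemma 4.6(2). After such an occurrence, Lemma 4.6(1) keeps its flow at least $\Gamma\max\{1,\nu_a^0\}^2$ at the ends of all remaining rounds. So its flow is at least $\Gamma^{2^j-1}$ after $j$ occurrences. For $j=k+2$, this contradicts the upper bound.

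Thus the algorithm returns within $N$ rounds, each of which uses polynomially many operations.

It remains to replace $\exp$ and $\log$ by approximations. By (4.2), (4.9) and Step 2 of Lemma 4.6, there is $M\lesssim2^k$ with $M\geq K$ such that $\|y\|\le M$ and $\|\nu\|\le e^M$ throughout. Using (F3), we evaluate both functions within $e^{-10M}$.

All updates of $y$ are exact rational solutions of linear or quadratic programs. An approximate scaling $e^\ell\nu$ still multiplies all arcs with a common tail by one positive number. So convexity, balance and fitting hold exactly. In $\mathtt{newton}$, we form $q$ from the computed residual, so its cluster sums vanish exactly. In line 5, we replace $\|r_S\|$ by its computed value plus $e^{-5M}$.

Since $\|h\|\le2M$, these changes add errors of at most $e^{-M}\le1/\Lambda$ to the estimates on residuals, even after the scaling step. All estimates above absorb such errors. The same precision suffices in (4.4).

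For the last claim, try $k=1,2,\dots$, and abort a run as soon as a subroutine fails or one of the above bounds is exceeded. ∎

### 4.4. Boolean Complexity

**Theorem 4.8.** *For inputs with rational coefficients and exponents written in binary, each of the following problems is solvable with polynomially many arithmetic operations and is polynomial-time Turing equivalent to PosSLP:*

1. *membership in the SAGE cone;*
2. *membership in the interior of the SAGE cone;*
3. *membership in the SONC cone.*

*The equivalence persists for densely encoded polynomials in any fixed number $n\ge3$ of variables, and for polynomials of degree at most eight.*

*Proof.* Hardness is Theorem 3.4. For the upper bound, Lemma 2.2 provides a polynomially bounded $k$ such that $\varepsilon=2^{-2^k}$ satisfies $\|b\|+1\le1/\varepsilon$, and such that $s(b)=0$ or $|s(b)|\ge2\varepsilon$. We compute $\varepsilon$ by $k$ squarings.

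Run `exactsage` on $b+\varepsilon\mathbf 1$, aborting as in the proof of Theorem 4.7. If $s(b)\ge0$, then (4.1) holds and a decomposition is returned. If $s(b)<0$, then no decomposition of $b+\varepsilon\mathbf 1$ exists, so none is returned. This decides (1).

In the same way, the run on $b-\varepsilon\mathbf 1$ succeeds if and only if $s(b)>0$, which decides (2). Problem (3) reduces to (1) by Section 2.1. Finally, (F1) places all three problems in $\mathrm P^{\rm PosSLP}$. ∎

## 5. Conclusion and Outlook

We have obtained the following answers to the complexity questions raised in [13].

1. SONC and SAGE membership are decidable in polynomial boolean time if and only if PosSLP is. The same holds for comparing a SONC lower bound with a rational number.
2. The parameter $\tau_{\rm SAGE}$ is at most exponential in a polynomial of the input size, and growth of this kind occurs in three variables.
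3. No algorithm can write rational SONC certificates in binary in polynomial time, even for trivariate interior points. However, every rational interior point of the SAGE cone has a certificate whose entries are given by arithmetic circuits of polynomial size.

We have neither optimized nor implemented `exactsage`, and its dependence on $t$ is worse than that of the algorithm in [13]. Our hardness proof uses that any two of the segments $[\gamma(2i-1),\gamma(2i)]$ span a cell of a regular triangulation, which requires three dimensions. The cases of one and two variables remain open. It would also be interesting to extend the algorithm to constrained problems.

## Appendix A. Proof of Lemma 4.4

Let $\Pi$ consist of the components of the graph of arcs with $\nu_a\ge\Lambda$. We identify $\mathbb R^\Pi$ with the vectors that are constant on clusters.

Put $\beta_S=\sum_{i\in S}b_ie^{y_i}$. Internal arcs cancel in the sum of $\operatorname{div}\nu$ over $S$, so $|\beta_S|\le\Lambda^2$. Also $0\le B\lesssim1$. Define

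$$G(h)=\sum_S(\beta_Se^{h_S}-h_S),\qquad H=\{h\in[0,1]^\Pi:\ y+h\text{ convex}\},\qquad\epsilon=\Lambda^{-3}.$$

Note that $0\in H$.

*Step 1: an approximate minimizer.* For $u=e^h\in[1,e]^\Pi$, consider

$$\Psi(u)=G(\log u)+\Lambda^8\sum_j\max_{\lambda\in\mathcal B_j}\Big(u_j-e^{\langle\lambda,y\rangle-y_j}\prod_i u_i^{\lambda_i}\Big).$$

Each maximum is nonnegative, and all of them vanish exactly when $h\in H$. The function $\Psi$ is convex, with Lipschitz constant $\Lambda^{O(1)}$. Its values and subgradients can be approximated by linear programming over the polytopes $\mathcal B_j$. So the ellipsoid method [10] minimizes $\Psi$ within $\epsilon/2$ with polynomially many operations.

At the resulting point, each maximum is $\lesssim\Lambda^{-6}$. By linear programming duality, $y+\log u$ then has slacks at least $-K^{O(1)}\Lambda^{-6}$. By Hoffman's error bound, a nearest point $h^0\in H$ lies at distance $\lesssim\Lambda^{-6}$ from $\log u$. We compute it by (F2). It satisfies $G(h^0)\le\min_HG+\epsilon$.

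*Step 2: a fitting flow.* Using (F2), let $h$ minimize

$$\langle G'(h^0),h\rangle+\tfrac14\|h-h^0\|_1$$

over $H$. From $h^0$ towards $h$, parametrized by $\ell_1$-length, the function $G$ has initial slope at most $-1/4$ and second derivative at most $3\Lambda^2$. A step of length $8\epsilon$ would thus lower $G$ by more than $\epsilon$. Hence $\|h-h^0\|_1<8\epsilon$. It follows that

$$\|G'(h)-G'(h^0)\|\le\tfrac14,\qquad\langle b,e^{y+h}\rangle\le G(h)+t\le B+t+\tfrac12 .$$

The dual solution of this linear program contains a flow $\varphi$ fitting $y+h$. Let $\tilde r$ be the residual of $(y+h,\varphi)$, and let $\rho_S$ be its sum over $S$. The optimality conditions give

$$\rho_S\ge\tfrac12\ \text{ unless }h_S=1,\qquad\rho_S\le\tfrac32\ \text{ unless }h_S=0.\tag{A.1}$$

Let $P$ be the sum of the $\rho_S$ with $h_S=0$, and let $-P'$ be the sum of the negative $\rho_S$. Since $b\in C_{\rm SAGE}$, we have $\sum_S\rho_S\ge0$, so $P'\le P+3t/2$. Lemma 2.1, for the pair $(y+h,\varphi)$ and the vector $y$, gives

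$$B\ge\sum_S\rho_Se^{-h_S}\ge P-P'/2.$$

Together with (A.1), these two inequalities yield

$$|\rho_S|\le2B+3t.\tag{A.2}$$

*Step 3: a fitting flow near $e^h\nu$.* Let $\bar r$ be the cluster average of $\tilde r$. Then $\tilde r=\bar r+\operatorname{div}\gamma$ for some vector $\gamma$ supported on internal arcs.

Put $g_a=(e^h\nu)_a(e^{\nabla_ah}-1)$ and $o_j=\sum_i g_{ji}$. A direct computation gives

$$be^{y+h}=e^hr+o+\operatorname{div}(e^h\nu+g).$$

By the proof of Lemma 2.1, we have $o\ge0$ and $\sum_j o_j=\langle b,e^{y+h}\rangle-\langle r,e^h\rangle\lesssim1$. Therefore

$$\big\|\operatorname{div}\big(\varphi-e^h\nu-(g-\gamma)\big)\big\|=\|e^hr+o-\bar r\|\lesssim1 .$$

The flow $e^h\nu$ fits $y$, and $(g-\gamma)_a\nabla_ah\ge0$ for all $a$. So Lemma 4.2 applies, and it changes $g-\gamma$ only on internal arcs. It yields a flow $\varphi^\circ$ fitting $y+h$ with $\|\varphi^\circ-e^h\nu\|\lesssim1$. The residual of this flow is $\bar r+\operatorname{div}\gamma^\circ$, where $\gamma^\circ$ is supported on internal arcs and $\|\gamma^\circ\|\lesssim1$.

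The algorithm finds such a flow by linear programming. Among the flows that fit $y+h$ and whose divergence has the same cluster sums as $\operatorname{div}\varphi$, it takes one nearest to $e^h\nu$. This flow is within $\lesssim1$ of $\varphi^\circ$. So its residual has norm $\lesssim1$ and cluster average $\bar r$.

*Step 4: one Newton step.* For the flow of Step 3, all strengths are at least $\Lambda/2$. We apply $\mathtt{newton}$ with the partition $\Pi$ and return the result.

By Lemma 4.3, we have $\|\delta\|\lesssim1/\Lambda$ and $\|r^+-\bar r\|\lesssim1/\Lambda$, and the flow changes by $\lesssim1$ before it is scaled by $e^\delta$. This gives claim (1). Claim (2) follows from (A.2) and the bound on $\langle b,e^{y+h}\rangle$. If no $h_S$ equals $1$, then (A.1) gives $\bar r\ge\frac1{2t}\mathbf 1$, and claim (3) follows. ∎
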